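# Markovian ensembles: exact occupancy at the optimal failure probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning (RL), a policy with memory is often replaced by the Markovian policy with the same occupancy measure. This preserves expected returns, but it can turn a rare failure into an almost certain one. We show that drawing one of several Markovian policies at the start of the episode repairs this. If a policy with finite occupancy enters a given unsafe set with probability $q$, then some ensemble of $K$ Markovian policies has exactly the same occupancy and enters that set with probability at most $Kq^{1-1/K}-(K-1)q$. The bound does not depend on the horizon or the state space, tends to $q\log(e/q)$, and is optimal for every $K$ and $q$.

The bound follows from a theorem on entire trajectory distributions. We use that theorem to find the exact price of memorylessness under a joint chance constraint. We also prove that every almost surely terminating policy with $\sigma$-finite occupancy is occupancy-equivalent to a fair coin flip between two Markovian policies. One policy does not always suffice.

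## 1 Introduction

Most of RL theory concerns *Markovian policies*, whose action distribution depends only on the current state. Laroche, Tachet des Combes and Buckman [1] proposed to transfer this theory to arbitrary policies through the *occupancy measure*. Averaging the behavior of a policy $\pi$ over its visits to each state gives a Markovian policy $\tilde\pi$. When the occupancy is finite, $\tilde\pi$ makes the same expected number of visits to every set of state-action pairs.

They also point out a limitation: the trajectories of $\pi$ and $\tilde\pi$ have different distributions. This matters whenever a guarantee concerns whole episodes. A policy may violate a safety constraint in only one episode out of a hundred, but many times in that episode. The policy $\tilde\pi$ can spread these violations over all episodes.

We determine how much of such a guarantee survives without memory. An *ensemble* draws a Markovian policy before the episode, independently of the initial state, and follows it to the end.

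**Theorem 1** (Restricted version of Theorem 2 and Proposition 1). *In a finite MDP, let $\pi$ have finite expected episode length and visit a set $B$ of state-action pairs with probability $q\in(0,1)$. For every $K\ge1$, some ensemble of at most $K$ Markovian policies has the occupancy measure of $\pi$ and visits $B$ with probability at most*
$$\varphi_K(q):=Kq^{1-1/K}-(K-1)q .$$
*For each $K$ and $q$, no smaller bound holds in all finite MDPs.*

We have $\varphi_1=1$, $\varphi_2(q)=2\sqrt q-q$, and $\varphi_K(q)\to\varphi_\infty(q):=q\log(e/q)$. At $q=1\%$, these values are $100\%$, $19\%$ and about $5.6\%$.

Occupancy equivalence has a long history in control theory [2, 3]; see [4, Lemma 2] for finite occupancies on Borel spaces. Decompositions into deterministic Markovian policies are studied in [4, 5, 6]. These results control expected additive rewards. For the probability of visiting $B$, they give the expected number of visits as a bound, which can exceed $q$ by a factor of the horizon. Work on chance constraints typically uses that union bound [7] or adds memory to the state [8, 9]. To our knowledge, Theorem 1 is the first horizon-free bound that keeps the occupancy exact.

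Our construction uses up one action distribution at a state before moving to another. This idea appears in the splitting algorithm of Feinberg and Rothblum [5] and is related to the filling scheme [11, 12]. The function $q\log(e/q)$ is familiar from sharp martingale maximal inequalities [13]. The main new ingredient is a maximal inequality for the policies that the construction produces.

We begin with an example and the definitions. Section 2 states and discusses the main theorem, Section 3 applies it, and Section 4 proves it. The remaining proofs are in Appendix A.

### 1.1 Illustrative example

Consider a corridor with cells $1,\dots,n$ and a uniformly random initial cell. There are two actions, *safe* and *risky*. Both move one cell to the right, and both end the episode in cell $n$. An episode fails if it contains a risky action.

Write the initial cell as $\lceil nZ\rceil$, with $Z$ uniform on $(0,1]$. Let $\pi$ play risky throughout if $Z\le q$, and safe throughout otherwise. It fails with probability $q$. Every policy visits cell $j$ with probability $j/n$, and $\pi$ plays risky there with probability $\min(j/n,q)$. Hence
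$$\tilde\pi(\text{risky}\mid j)=\min(1,nq/j)\ge q .$$
As $n\to\infty$, the failure probability of $\tilde\pi$ tends to $1$.

Now draw $V$ uniformly on $[0,1]$ before the episode, and play risky in cell $j$ exactly when $V\le nq/j$. This ensemble also has the occupancy of $\pi$. Its risky cells form an initial segment, so it fails exactly when its first action is risky. This has probability
$$\frac1n\sum_{j=1}^n\min(1,nq/j)\longrightarrow q\log(e/q). \tag{1}$$
Our results show that long corridors are the worst case.

### 1.2 Background and notations

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel. An MDP has an initial distribution $p_0$ and a sub-probability kernel $P(\cdot\mid s,a)$ on $\mathcal S$. The missing mass $\omega(s,a)=1-P(\mathcal S\mid s,a)$ is the probability of termination. A discount factor $\gamma$ is represented by multiplying $P$ by $\gamma$. A finite horizon is represented by including time in the state.

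**Definition 1** (Policy). A policy is a process $(S_t,A_t)_{0\le t<L}$, with length $1\le L\le\infty$, adapted to a filtration $(\mathcal F_t)$. It satisfies $S_0\sim p_0$ and, on $\{t<L\}\in\mathcal F_t$,
$$\mathbb P(t+1<L,\ S_{t+1}\in\cdot\mid\mathcal F_t)=P(\cdot\mid S_t,A_t).$$
It is *terminating* if $L<\infty$ almost surely. Its trajectory distribution is denoted $\tau^\pi$.

This definition allows any dependence on the history and on private randomness.

**Definition 2** (Markovian policy and ensemble). A Markovian policy draws each action afresh from a fixed kernel $\sigma(\cdot\mid S_t)$. An ensemble draws such a kernel once, independently of $S_0$.

For a measure $m$ on $\mathcal S\times\mathcal A$, we write $\bar m$ for its state marginal and $mP=\int P(\cdot\mid s,a)\,m(ds,da)$. When $\bar m$ is $\sigma$-finite, there is a kernel $\sigma_m$ with $m=\bar m\otimes\sigma_m$. The state transition kernel under $\sigma$ is $P_\sigma$. We write $m(f)$ for an integral, $|m|$ for total mass, and $\mathrm{TV}$ for total variation distance, with values in $[0,1]$.

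### 1.3 Occupancy measures and stopped policies

The occupancy measure of $\pi$ is $\mu^\pi=\mathbb E\sum_{t<L}\delta_{(S_t,A_t)}$. It satisfies $\bar\mu^\pi=p_0+\mu^\pi P$. We call it $\sigma$-finite when $\bar\mu^\pi$ is. The *projection* of $\pi$ is then $\tilde\pi=\sigma_{\mu^\pi}$.

Call a measurable set $D\subseteq\mathcal S$ a *trap* for $m$ if $P(D\mid s,a)=1$ for $m$-almost every $(s,a)\in D\times\mathcal A$. The next lemma collects standard facts (proof in Appendix A.1).

**Lemma 1.**

*(a) If $\pi$ is terminating, every trap for $\mu^\pi$ is $\bar\mu^\pi$-null.*

*(b) Let $\bar m=\alpha+mP$, with $\bar m$ $\sigma$-finite and $\alpha$ a finite measure. Let $m'$ be the occupancy of $\sigma_m$ started from $\alpha$. Then $m'\le m$. If $\nu=m-m'$ satisfies $\nu(\omega)=0$, then $D=\{d\bar\nu/d\bar m>0\}$ is a trap for $m$.*

*(c) If $m$ is finite in (b), then $\nu(\omega)=0$ and $m'$ is the restriction of $m$ to $D^c\times\mathcal A$. Moreover, $\mu^{\tilde\pi}=\mu^\pi$ whenever $\mu^\pi$ is finite.*

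We describe failures by a stopping time $T$ of $(\mathcal F_t)$, with values in $\mathbb N\cup\{\infty\}$.

**Definition 3** (Stopped projection). Add an action $\dagger$ that ends the episode. The stopped policy $\pi^T$ follows $\pi$, but plays $\dagger$ in place of $A_T$. Its occupancy is $g+k\otimes\delta_\dagger$, where
$$g=\mathbb E\sum_{t<T\wedge L}\delta_{(S_t,A_t)},\qquad k=\mathbb P(T<L,\ S_T\in\cdot).$$
The *stopped projection* $\pi^\circ$ is the projection of $\pi^T$.

Thus $\pi^\circ$ clones the behavior of $\pi$ on episodes cut at their first failure. It omits everything that happens afterwards, which may be most of the occupancy.

## 2 The trajectory-level equivalence

An ensemble can have the full occupancy of $\pi$ and nearly the trajectory distribution of $\pi^\circ$.

**Theorem 2** (Trajectory-level equivalence). *Let $\pi$ have finite occupancy, let $T$ be a stopping time, and put $q=\mathbb P(T<L)$. For any $0=u_0<u_1<\dots<u_K=1$, there are Markovian policies $\sigma_1,\dots,\sigma_K$ of the original MDP such that:*

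1. *$\sum_{i=1}^K(u_i-u_{i-1})\,\mu^{\sigma_i}=\mu^\pi$;*
2. *$\mathrm{TV}(\tau^{\sigma_i},\tau^{\pi^\circ})\le q/(1-u_i)$ for every $i<K$;*
3. *$\mu^{\sigma_1}\ge g$.*

*In particular, some ensemble $\rho$ with at most $K$ members satisfies*
$$\mu^\rho=\mu^\pi\qquad\text{and}\qquad\mathrm{TV}(\tau^\rho,\tau^{\pi^\circ})\le\varphi_K(q). \tag{2}$$

**Remark:** No continuity or compactness is assumed, and other policies of the MDP may have infinite occupancy. We extend $\varphi_K$ and $\varphi_\infty$ continuously to $[0,1]$, where they are nondecreasing and concave.

Two choices of $T$ are especially useful.

**Corollary 1.** *If $\pi$ has finite occupancy and visits a measurable set $B\subseteq\mathcal S\times\mathcal A$ with probability $q$, then $\rho$ can be chosen to visit $B$ with probability at most $\varphi_K(q)$.*

Take for $T$ the first visit to $B$. By Lemma 1(c), $\mu^{\pi^\circ}(B)=g(B)=0$, so $\pi^\circ$ never visits $B$.

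**Corollary 2.** *Let $G=\sum_{t<L}c(S_t,A_t)$ for a measurable cost $c\ge0$. If $\pi$ has finite occupancy and $\mathbb P^\pi(G>z)=q$ for some $z\ge0$, then $\rho$ can be chosen so that $\mathbb P^\rho(G>y)\le\varphi_K(q)+z/y$ for all $y>0$.*

Take for $T$ the first step that brings the accumulated cost above $z$, and give $\dagger$ zero cost. Then $\pi^\circ$ has expected cost $g(c)\le z$, and Markov's inequality applies.

**Optimality:** Corollary 1, and therefore (2), cannot be improved. The logarithm is needed even to preserve a single expected return (proof in Appendix A.2).

**Proposition 1.** *Fix $q\in(0,1)$, and let $n\to\infty$ in the corridor of Section 1.1.*

*(a) For fixed $K$, every ensemble with at most $K$ members and the occupancy of $\pi$ fails with probability at least $\varphi_K(q)-o(1)$.*

*(b) Give reward $1/j$ for playing risky in cell $j$, and zero otherwise. Every ensemble, of any size, whose expected return is at least that of $\pi$ fails with probability at least $\varphi_\infty(q)-o(1)$.*

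**Structure and computation:** Under discounting, the limit $\varphi_\infty$ is attained by comparing an index of the state with one random threshold. Let $b=\mu^\pi-g$ be the occupancy from time $T$ onwards (proof in Appendix A.3).

**Proposition 2.** *Suppose $P(\mathcal S\mid s,a)\le\gamma<1$ everywhere. There is a measurable $\theta:\mathcal S\to[0,1]$ with the following property. Draw $U$ uniformly on $[0,1]$, and play $\sigma_b$ where $\theta<U$ and $\sigma_g$ elsewhere. This ensemble satisfies (2) with $\varphi_\infty$. In a finite MDP, an ensemble satisfying (2) with $\varphi_\infty$ can be computed from $g$ and $b$ with at most $|\mathcal S|+1$ occupancy evaluations.*

**All failure levels at once:** At the price of a constant factor, one ensemble controls the whole tail of a cost (proof in Appendix A.4).

**Proposition 3.** *Let $\pi$ have finite occupancy, let $c\ge0$ be finite and measurable, and put $M=\sup_{t<L}c(S_t,A_t)$. For every $\delta>0$, some finite ensemble $\rho$ with $\mu^\rho=\mu^\pi$ satisfies*
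$$\mathbb P^\rho(M>z)\le4\varphi_\infty\big(\mathbb P^\pi(M>z)\big)+\delta\qquad\text{for all }z\ge0 .$$

**Dependence on the constraint:** The ensemble must be built with the failure criterion in mind (proof in Appendix A.5).

**Proposition 4.** *For all $q,\delta\in(0,1)$, there are a finite acyclic MDP and a policy $\pi$ with the following property. For every ensemble $\rho$, some set is visited with probability at most $q$ by $\pi$ and at least $1-\delta$ by $\rho$.*

## 3 Direct applications

Section 3.1 treats joint chance constraints. Section 3.2 treats undiscounted episodes of infinite expected length, where even the ordinary occupancy equivalence fails. Section 3.3 suggests further uses.

### 3.1 Safe RL: joint chance constraints

**Context and setting:** A joint chance constraint bounds by $q$ the probability that an episode ever visits an unsafe set $B$. When the episode continues after a violation, optimal policies generally need memory. In finite horizon, Schmid et al. [8] obtain an optimal mixture of two deterministic policies that observe an additional bit, recording whether a violation has occurred.

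**Theorem extension:** The next result gives the exact worst-case increase in risk caused by removing this bit.

**Corollary 3.** *Let $\pi$ have finite occupancy and visit $B$ with probability at most $q$. Fix $d$ bounded reward functions and $\delta>0$. Some ensemble of at most $d+1$ Markovian policies has the same $d$ expected returns as $\pi$ and visits $B$ with probability at most $q\log(e/q)+\delta$. The function $q\log(e/q)$ is optimal already for $d=1$.*

*Proof.* Apply Corollary 1 with $K$ large. Keeping the members fixed, minimize the failure probability over the weights, subject to the $d$ return equalities and normalization. This linear program has an optimal basic solution, which has at most $d+1$ nonzero weights. Optimality is Proposition 1(b). ∎

### 3.2 Undiscounted episodes: two policies suffice

**Context and setting:** Theorem 3 of [1] asserts that $\mu^{\tilde\pi}=\mu^\pi$ for every $\sigma$-finite occupancy. This is false for infinite occupancies. Counterexamples in countable models go back to Feinberg and Sonin [10]. The appendix of [1] applies the finite case to $\tilde\pi$ in a truncated MDP, where $\tilde\pi$ need not be the projection of $\pi$. Here is a short terminating example.

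**Proposition 5.** *Some terminating policy has a $\sigma$-finite occupancy that no Markovian policy generates.*

*Proof.* The states are $1,2,\dots$, the initial state is $1$, and the actions move left or right. Moving left from $1$ ends the episode. Draw an integer $Z\ge1$ with $\mathbb P(Z>j)=2^{-j}$. Walk to $Z$ and back, crossing each edge $\{j,j+1\}$ with $j<Z$ exactly $4^j$ times in each direction, and then exit.

This gives $\mu^\pi(j,\text{right})=2^j$ and $\mu^\pi(j,\text{left})=2^{j-1}$. A Markovian policy with this occupancy must move right with probability $2/3$ everywhere. It then exits with probability $1/2$, whereas $\mu^\pi(1,\text{left})=1$. ∎

**Theorem extension:** One coin flip before the episode restores exact equivalence.

**Theorem 3** (Two-policy equivalence). *Let $\pi$ be terminating, with $\sigma$-finite occupancy. There are terminating Markovian policies $\sigma$ and $\sigma'$ such that*
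$$\mu^\pi=\tfrac12\mu^\sigma+\tfrac12\mu^{\sigma'} .$$

The proof, in Appendix A.6, treats a very long episode as a failure. Theorem 2 then shows that any splitting of $\mu^\pi$ into two halves can be slightly perturbed so that the projection of one half terminates with high probability. A Baire category argument makes both halves exact.

The $\sigma$-finiteness assumption cannot be removed. In a single state, loop a random number of times with infinite mean and then exit. A finite ensemble that exits almost surely has finite occupancy, so it cannot match this policy. We do not know whether termination can be removed from Theorem 3.

### 3.3 Speculative impact

**Behavioral cloning:** Cloning complete demonstrations targets $\tilde\pi$, while cloning demonstrations cut at their first mistake targets $\pi^\circ$. Proposition 2 suggests a third option: fit the behavior before and after the first mistake, together with a scalar index. We have not studied the statistical cost of this procedure.

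**Rare interventions:** Data collected with a backup controller or a human supervisor comes with a natural stopping time, the first intervention. Theorem 2 may help transfer trajectory-level analyses to such data.

## 4 Proof of Theorem 2

Write $\mu=\mu^\pi$, $b=\mu-g$, $P_g=P_{\sigma_g}$ and $P_b=P_{\sigma_b}$. All state measures below are absolutely continuous with respect to $\bar\mu$, so minima and positive parts can be computed on densities. Counting the states visited up to and including time $T$ gives
$$\bar g+k=p_0+gP,\qquad|k|=q. \tag{3}$$

**Step 1: the construction.** For a measure $0\le x\le\bar\mu$, define
$$\Phi(x)=(x\wedge\bar g)\otimes\sigma_g+(x-\bar g)^+\otimes\sigma_b .$$
At each state, mass follows $\sigma_g$ up to the capacity $\bar g$, and the excess follows $\sigma_b$. The measure $\Phi(x)$ has marginal $x$. The map $\Phi$ is monotone and continuous along increasing sequences, and $\Phi(\bar\mu)=\mu$.

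For $u\in[0,1]$, iterate $x\mapsto up_0+\Phi(x)P$ from $0$. The iterates increase and stay below $\bar\mu$. Their limit $x_u$ is the least solution of
$$x_u=up_0+\Phi(x_u)P. \tag{4}$$
It is nondecreasing in $u$, and $x_0=0$.

**Step 2: $x_u\ge u\bar g$ and $x_1=\bar\mu$.** Fix $u>0$. Put $y=(u\bar g-x_u)^+$ and $D=\{dy/d\bar\mu>0\}$. Since $\Phi(x_u)\ge(u\bar g-y)\otimes\sigma_g$, equations (3) and (4) give
$$u\bar g-x_u+uk\le yP_g .$$
Evaluating on $D$ yields $|y|+uk(D)\le(yP_g)(D)\le|y|$. Hence $k(D)=0$ and $D$ is a trap for $g$.

Suppose $\pi$ is in $D$ at a time $t<T$. Almost surely it is still in $D$ at time $t+1$, and $t+1<T$ because $k(D)=0$. By induction it never terminates. Since $\mu$ is finite, this forces $\bar g(D)=0$, and so $y=0$.

In particular $x_1\ge\bar g$. The measure $y'=\bar\mu-x_1$ therefore satisfies $y'\le\bar b$ and $y'=y'P_b$. As $y'$ is finite, $D'=\{dy'/d\bar\mu>0\}$ is a trap for $b$. A trajectory of $\pi$ that is in $D'$ at a time $t\ge T$ almost surely never terminates. Thus $\bar b(D')=0$ and $y'=0$.

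**Step 3: every increment is Markovian.** For $u<v$, let $m=\Phi(x_v)-\Phi(x_u)\ge0$. By (4),
$$\bar m=(v-u)p_0+mP .$$
By Lemma 1(c), the measure $m'=(v-u)\mu^{\sigma_m}$ is the restriction of $m$ to $D^c\times\mathcal A$ for some set $D$.

The measure $x'=x_u+\bar m'$ equals $x_u$ on $D$ and $x_v$ off $D$. Since $\Phi$ acts state by state, $\Phi(x')=\Phi(x_u)+m'$. Together with $\bar m'=(v-u)p_0+m'P$, this shows that $x'$ solves (4) at level $v$. Minimality gives $x'\ge x_v$, and hence $m'=m$.

Let $\sigma_i$ be the policy obtained for $(u,v)=(u_{i-1},u_i)$. The increments sum to $\Phi(x_1)=\mu$, which proves item 1. By Step 2, $\Phi(x_{u_1})\ge u_1g$, which proves item 3.

**Step 4: the maximal inequality.** Fix $v\in[0,1)$. Let $d=(\bar g-x_v)^+$ be the unused capacity and $e=(x_v-\bar g)^+$ the excess. Let $O$ be any measurable set with $d(O)=e(O^c)=0$. We claim that every Markovian policy $\sigma$ equal to $\sigma_g$ off $O$ satisfies
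$$\mathrm{TV}(\tau^\sigma,\tau^{\pi^\circ})\le\frac q{1-v}. \tag{5}$$

We have $x_v=\bar g-d+e$ and $\Phi(x_v)=g-d\otimes\sigma_g+e\otimes\sigma_b$. Subtracting (4) from (3) gives
$$(1-v)p_0=(d-dP_g)-(e-eP_b)+k. \tag{6}$$

Let $\kappa$ be the density of $k$ with respect to $\bar g+k$. Then $\kappa\bar g=(1-\kappa)k$, and we may take $\pi^\circ=\kappa\delta_\dagger+(1-\kappa)\sigma_g$.

Let $w(s)$ be the probability that $\pi^\circ$, started at $s$, ever visits $O$ or plays $\dagger$. On $O$ we have $w=1$, so
$$e(w-P_bw)\ge0 .$$
Off $O$ we have $w=\kappa+(1-\kappa)P_gw$, which gives
$$w-P_gw=\kappa(1-P_gw),\qquad 1-w=(1-\kappa)(1-P_gw).$$
The measure $d\le\bar g$ is carried by $O^c$. Therefore
$$d(w-P_gw)\le\int_{O^c}\kappa(1-P_gw)\,\bar g(ds)=\int_{O^c}(1-\kappa)(1-P_gw)\,k(ds)=k(1-w).$$
Integrating $w$ against (6) now yields
$$(1-v)\,p_0(w)\le k(1-w)+k(w)=q .$$
The policies $\sigma$ and $\pi^\circ$ can be coupled to agree until $\pi^\circ$ visits $O$ or plays $\dagger$. That event has probability $p_0(w)$, which proves (5).

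Take $v=u_i$ with $i<K$. Off $O$ we have $x_{u_{i-1}}\le x_{u_i}\le\bar g$, so the increment of Step 3 uses only $\sigma_g$ there. We may thus choose $\sigma_i=\sigma_g$ off $O$, and item 2 follows.

**Step 5: the weights.** If $q\in\{0,1\}$, the policy $\tilde\pi$ satisfies (2). Otherwise take $u_i=1-q^{i/K}$ for $i<K$. Bounding the distance of the last member by $1$, convexity gives
$$\mathrm{TV}(\tau^\rho,\tau^{\pi^\circ})\le\sum_{i=1}^{K-1}\big(q^{(i-1)/K}-q^{i/K}\big)\frac q{q^{i/K}}+q^{(K-1)/K}=\varphi_K(q).\qquad∎$$

## 5 Conclusion

A single Markovian policy can reproduce a finite occupancy while losing the guarantee that failures are rare. With $K$ policies, the occupancy stays exact and the optimal worst-case failure probability is $Kq^{1-1/K}-(K-1)q$. The same theorem gives the price of memorylessness under a joint chance constraint, and shows that two Markovian policies generate the occupancy of any terminating policy whose occupancy is $\sigma$-finite.

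## A Theory

### A.1 Proof of Lemma 1

(a) A trajectory that enters a trap almost surely stays there forever.

(b) Iterating $\bar m=\alpha+\bar mP_{\sigma_m}$ gives $\bar m\ge\sum_t\alpha P_{\sigma_m}^t=\bar m'$. By $\sigma$-finiteness we may subtract, obtaining $\nu=\bar\nu\otimes\sigma_m$ and $\bar\nu=\nu P$. Thus $(\nu P)(D^c)=0$. If also $\nu(\omega)=0$, then $P(D\mid\cdot)=1$ holds $\nu$-almost everywhere. On $D\times\mathcal A$, the measures $\nu$ and $m$ have the same null sets, so $D$ is a trap for $m$.

(c) For finite $m$, we have $\nu(\omega)=|\bar\nu|-|\nu P|=0$. The set $D$ is also a trap for the finite occupancy $m'$, so $\bar m'(D)=0$ by (a). Off $D$, we have $m'=m$. If $m=\mu^\pi$, then (a) also gives $\bar m(D)=0$. ∎

### A.2 Optimality

*Proof of Proposition 1(a).* Take one such ensemble for each $n$, padded with zero weights to have $K$ members. Pass to a subsequence along which:

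- the failure probability tends to its lower limit;
- the weights converge to $w_1,\dots,w_K$;
- the functions $z\mapsto\sigma_i(\text{risky}\mid\lceil nz\rceil)$ converge weak-* in $L^\infty(0,1)$ to functions $a_i$ with values in $[0,1]$.

Equality of occupancies gives $\sum_iw_ia_i(z)=\min(1,q/z)$ almost everywhere.

Let $z_i$ be the least $z\in[0,1]$ such that $a_i=0$ almost everywhere on $(z,1)$. For $z<z_i$, we have $\sum_{j\ge nz}\sigma_i(\text{risky}\mid j)\to\infty$. Member $i$ therefore fails with probability tending to $1$ when it starts in a cell $j\le nz$. The limiting failure probability is thus at least
$$\sum_iw_iz_i=\int_0^1W(z)\,dz,\qquad\text{where }W(z):=\sum_{i:\,z_i>z}w_i\ge\min(1,q/z)\ \text{ a.e.}$$

Order the $z_i$ increasingly. The last inequality forces $z_K=1$. Set $y_0=q$ and $y_i=\max(z_i,q)$. On each nonempty interval $(y_{i-1},y_i)$, the function $W$ is constant, hence at least $q/y_{i-1}$. By the inequality of arithmetic and geometric means,
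$$\int_0^1W\ge q+q\sum_{i=1}^K\Big(\frac{y_i}{y_{i-1}}-1\Big)\ge q+qK(q^{-1/K}-1)=\varphi_K(q).$$

*Proof of (b).* A Markovian policy $\sigma$ has expected return $\frac1n\sum_j\sigma(\text{risky}\mid j)$. This is the probability that its first action is risky. By averaging, the return of any ensemble is at most its failure probability. The return of $\pi$ is the sum in (1). ∎

### A.3 Threshold ensembles

*Proof of Proposition 2.* We use the notation of Section 4. For dyadic $v\in[0,1]$, let $O_v$ be the set where the density of $x_v$ exceeds that of $\bar g$. After changes on a null set, these sets increase with $v$. Put $\theta(s)=\inf\{v:s\in O_v\}$, with $\inf\emptyset=1$.

Let $\rho_n$ be the ensemble of Theorem 2 for the grid of mesh $2^{-n}$, with its member selected by the grid interval containing $U$. The member for an interval $(u,v)$ can be taken to play $\sigma_b$ on $O_u$ and $\sigma_g$ off $O_v$. It agrees with the threshold rule except at states with $|\theta(s)-U|\le2^{-n}$.

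Given $U$, the law of $S_t$ under the threshold rule is at most $2^t$ times its law under the fixed policy $(\sigma_g+\sigma_b)/2$. The threshold rule therefore meets an exceptional state in its first $h$ steps with probability at most $2^h\,2^{1-n}$. So the laws of the first $h$ steps converge in total variation.

Every policy satisfies $\mathbb P(L>t)\le\gamma^t$, so the full trajectory laws and the occupancies converge too. Items 1 and 2 of Theorem 2 give occupancy $\mu$ and distance at most
$$\int_0^1\min\Big(1,\frac q{1-u}\Big)du=\varphi_\infty(q).$$

In a finite MDP, start from $u=0$ and $x=0$, and repeat the following until $u=1$.

1. Put $O=\{s:x(s)\ge\bar g(s)\}$. Let $\sigma$ be $\sigma_b$ on $O$ and $\sigma_g$ elsewhere.
2. Take the largest $w\le1-u$ such that $x+w\bar\mu^\sigma\le\bar g$ off $O$.
3. Output $\sigma$ with weight $w$. Add $w$ to $u$ and $w\bar\mu^\sigma$ to $x$.

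Each round increases $\Phi(x)$ by $w\mu^\sigma$, and so preserves (4). The map $x\mapsto\Phi(x)P$, defined by the same formula for all $x\ge0$, is a $\gamma$-contraction in $\ell^1$. Hence $x=x_u$ throughout, and the output has occupancy $\mu$. Every round except possibly the last enlarges $O$. Applying (5) at the start of each round bounds the distance by the same integral. ∎

### A.4 All failure levels

*Proof of Proposition 3.* Choose $J\ge1$ with $4\varphi_\infty(2^{-J-1})\le\delta/2$. For $1\le j\le J$, let $z_j$ be the least $z\ge0$ with $\mathbb P^\pi(M>z)\le2^{-j}$. Let $T_j$ be the first step whose cost exceeds $z_j$, and set $T_{J+1}=\infty$. Write $\mu_j=g_j+k_j\otimes\delta_\dagger$ for the occupancy of $\pi^{T_j}$.

For a given $K$, we construct finite ensembles $\rho_j$ in the MDP with $\dagger$ such that
$$\mu^{\rho_j}=\mu_j,\qquad\mathrm{TV}(\tau^{\rho_{j+1}},\tau^{\rho_j})\le\varphi_K(2^{-j}).$$
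Take for $\rho_1$ the projection of $\pi^{T_1}$.

Suppose $\rho_j$ is built. The measure $\mu_{j+1}-g_j$ is the occupancy of $\pi^{T_{j+1}}$ from time $T_j$ onwards. By Lemma 1(c), a Markovian policy $\chi$ generates it from $k_j$. For each member $\sigma$ of $\rho_j$, follow $\sigma$ until it would play $\dagger$, and follow $\chi$ from then on. The occupancies of these switching policies average to $\mu_{j+1}$. Their switching probabilities $q_\sigma$ average to $|k_j|\le2^{-j}$.

Apply Theorem 2 to each of them, with the switching time as stopping time. Up to the name of the stopping action, the stopped policy is $\sigma$, which is its own projection. We obtain an ensemble within distance $\varphi_K(q_\sigma)$ of $\sigma$. Mixing these ensembles gives $\rho_{j+1}$, and concavity of $\varphi_K$ gives the required bound.

Let $\rho=\rho_{J+1}$. It has occupancy $\mu^\pi$, so it never plays $\dagger$. Give $\dagger$ zero cost. Under $\rho_j$, we have $M\le z_j$ almost surely. Hence, for $K$ large and all $j\le J$,
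$$\mathbb P^\rho(M>z_j)\le\sum_{i\ge j}\varphi_\infty(2^{-i})+\frac\delta2=4\varphi_\infty(2^{-j-1})+\frac\delta2 .$$

Fix $z$ and put $p=\mathbb P^\pi(M>z)$. The claim is trivial if $p>1/2$. Otherwise take the largest $j\le J$ with $p\le2^{-j}$. Then $z\ge z_j$, and either $p>2^{-j-1}$ or $j=J$. The claim follows in both cases. ∎

### A.5 Dependence on the constraint

*Proof of Proposition 4.* The states record the current round. The initial state displays a uniform word $X^0\in\{1,\dots,n\}^d$. In round $t=1,\dots,d$, the environment erases the first $t$ letters. The agent then refills them, and the resulting word $X^t$ is displayed. Let $\pi$ always restore $X^0$.

For $t<t'$, letter $t+1$ of $X^t$ is the original letter. Under an ensemble, $X^{t'}$ is independent of that letter. Thus $X^0,\dots,X^d$ are distinct with probability at least $1-d^2/n$.

Declare each word unsafe independently with probability $q/2$, and let $B$ consist of the states displaying an unsafe word. With probability at least $1/2$ over this choice, $\pi$ visits $B$ with probability at most $q$. The average probability that $\rho$ misses $B$ is at most $(1-q/2)^{d+1}+d^2/n$. Choose $d$, and then $n$, to make this smaller than $\delta/2$. By Markov's inequality, some choice of $B$ meets both requirements. ∎

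### A.6 Proof of Theorem 3

Let $\mathcal T$ be the convex set of $\sigma$-finite occupancies of terminating policies. Note that $\mu^{\pi}(\omega)=\mathbb P^{\pi}(L<\infty)$ for every policy. If $\bar m=p_0+mP$ is $\sigma$-finite, let $\operatorname{term}(m)$ be the termination probability of $\sigma_m$. By Lemma 1(b), it does not depend on the version of $\sigma_m$.

**Lemma 2.** *Let $m\in\mathcal T$ and $v\in(0,1)$. There are measures $g_N\uparrow m$ and $m_N',m_N''\in\mathcal T$ such that*
$$m=vm_N'+(1-v)m_N'',\qquad m_N'\ge g_N,\qquad\operatorname{term}(m_N')\to1 .$$

*Proof.* Take a policy with occupancy $m$, and let $\pi_t(\cdot\mid s)$ be its conditional law of $A_t$ given $S_t=s$. By induction on $t$, the time-dependent policy $(\pi_t)$ has the same state-action marginals [2]. We work with this policy.

Choose sets $F_N\uparrow\mathcal S$ with $\bar m(F_N)<\infty$. Let $T_N$ be the first $t$ such that $t=N$ or $S_t\notin F_N$. Let $g_N$ be the occupancy before $T_N$. Since $L<\infty$ almost surely, $q_N:=\mathbb P(T_N<L)\to0$ and $g_N\uparrow m$.

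*An auxiliary MDP.* Fix $N$. Call $t$ a *decision time* if $t\le N$ or $S_t\in F_N$. The auxiliary MDP has state space $\mathcal S$ and action space $\mathbb N$. Action $t$ in state $s$ sets a clock to $t$ and runs $\pi_t,\pi_{t+1},\dots$ from $s$ until the next decision time. The state reached is the next auxiliary state. If there is no further decision time, the auxiliary episode ends.

Let $R(\cdot\mid s,t)$ be the expected occupancy of this run, excluding the step at the next decision time. Two properties follow from the definition:

- every step of a run after the first lies outside $F_N$;
- if $t<N$, the run is a single step of $\pi_t$.

By the strong Markov property, the pairs $(S_t,t)$ at successive decision times form a policy of the auxiliary MDP. Its occupancy $\hat\mu$ satisfies
$$|\hat\mu|\le N+1+\bar m(F_N)<\infty,\qquad\hat\mu R=m .$$
Conversely, any auxiliary Markovian policy $\hat\sigma$ can be executed as a policy of the original MDP, with occupancy $\mu^{\hat\sigma}R$.

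*Splitting.* Apply Theorem 2 in the auxiliary MDP with $K=2$ and $u_1=v$. As stopping time, use the first state-action pair outside $E=F_N\times\{0,\dots,N-1\}$. Stopping occurs with probability $q_N$. Let $\hat\sigma_1,\hat\sigma_2$ be the resulting policies, and put
$$m_N'=\mu^{\hat\sigma_1}R,\qquad m_N''=\mu^{\hat\sigma_2}R .$$
Item 1 gives the decomposition of $m$, and item 3 gives $m_N'\ge g_N$. The numbers $m_N'(\omega)$ and $m_N''(\omega)$ are at most $1$, and their weighted average is $m(\omega)=1$. So both measures belong to $\mathcal T$.

*Termination.* As in Corollary 1, item 2 shows that $\hat\sigma_1$ stays in $E$ with probability at least $1-q_N/(1-v)$. Its auxiliary episode is almost surely finite.

By the first property of runs, we may take
$$\sigma_{m_N'}(\cdot\mid s)=\sum_t\hat\sigma_1(t\mid s)\,\pi_t(\cdot\mid s)\qquad\text{for }s\in F_N .$$
By the second property, $\sigma_{m_N'}$ can be coupled with $\hat\sigma_1$ so that both visit the same states and terminate together, as long as $\hat\sigma_1$ stays in $E$. Hence $\operatorname{term}(m_N')\ge1-q_N/(1-v)$. ∎

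*Proof of Theorem 3.* Write $\mu=\mu^\pi$ and fix a probability measure $\lambda$ with the same null sets as $\mu$. For $0\le m\le2\mu$, put $m^*=2\mu-m$, and identify $m$ with its density $f_m=dm/d\mu\in L^1(\lambda)$. Define
$$\mathcal K_0=\{m\le2\mu:\ m\in\mathcal T,\ m^*\in\mathcal T\},$$
and let $\mathcal K$ be its closure in $L^1(\lambda)$.

The space $\mathcal K$ is complete and contains $\mu$. The map $m\mapsto m^*$ is an isometry of $\mathcal K$ onto itself. Every $m\in\mathcal K$ satisfies $\bar m=p_0+mP$, by dominated convergence on sets of finite $\bar\mu$-measure. For $\varepsilon>0$, let
$$\mathcal U_\varepsilon=\{m\in\mathcal K:\ \operatorname{term}(m)>1-\varepsilon,\ \ \lambda(f_m=0)<\varepsilon\}.$$

*The set $\mathcal U_\varepsilon$ is open.* Let $m_n\to m\in\mathcal U_\varepsilon$. It suffices to find a subsequence that eventually lies in $\mathcal U_\varepsilon$, so we may assume $f_{m_n}\to f_m$ almost everywhere. Fatou's lemma gives $\limsup_n\lambda(f_{m_n}=0)\le\lambda(f_m=0)$.

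The kernel $\sigma_{m_n}(da\mid s)$ is the normalization of $f_{m_n}(s,a)\,\sigma_\mu(da\mid s)$. It therefore converges in total variation to $\sigma_m(da\mid s)$ for $\bar m$-almost every $s$. Under $\sigma_m$, the law of each $S_t$ is at most $\bar m$, by Lemma 1(b). By coupling and bounded convergence, the laws of the first $h$ steps converge, for each $h$. Thus
$$\liminf_n\operatorname{term}(m_n)\ge\sup_h\mathbb P^{\sigma_m}(L\le h)=\operatorname{term}(m).$$

*The set $\mathcal U_\varepsilon$ is dense.* Take $m_0\in\mathcal K_0$ and a small $\eta>0$. Put $m=(1-\eta)m_0+\eta\mu\in\mathcal K_0$, so that $f_m\ge\eta$. Since $\mu=(m+m^*)/2$,
$$m^*=(1-\eta)m_0^*+\tfrac\eta2m^*+\tfrac\eta2m .$$
Choose $v<1$ with $(1+\eta/2)v\ge1$, and apply Lemma 2 to $m$. Then
$$2\mu-m_N'=\big((1+\tfrac\eta2)v-1\big)m_N'+(1+\tfrac\eta2)(1-v)\,m_N''+\tfrac\eta2m^*+(1-\eta)m_0^* .$$
This is a convex combination of elements of $\mathcal T$, so $m_N'\in\mathcal K_0$.

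We have $g_N\le m_N'\le m/v$ and $f_{g_N}\uparrow f_m>0$. It follows that
$$\lambda(f_{m_N'}=0)\to0,\qquad\limsup_N\|f_{m_N'}-f_m\|_{L^1(\lambda)}\le2(1/v-1).$$
Taking $\eta$ small, then $v$ close to $1$, and then $N$ large gives an element of $\mathcal U_\varepsilon$ arbitrarily close to $m_0$.

*Conclusion.* By Baire's theorem, there is $m\in\mathcal K$ such that both $m$ and $m^*$ lie in $\bigcap_n\mathcal U_{1/n}$. The policies $\sigma_m$ and $\sigma_{m^*}$ are terminating, and both measures have the same null sets as $\mu$.

Lemma 1(b) gives $m(\omega)\ge1$ and $m^*(\omega)\ge1$. Their sum is $2\mu(\omega)=2$, so both equal $1$. Consequently $\nu=m-\mu^{\sigma_m}$ satisfies $\nu(\omega)=0$, and $\bar\nu$ is carried by a trap for $m$. That set is also a trap for $\mu$, so it is null by Lemma 1(a).

Hence $m=\mu^{\sigma_m}$, and likewise $m^*=\mu^{\sigma_{m^*}}$. Since $m+m^*=2\mu$, the theorem follows. ∎
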